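# A convexity proof of a corrected balance theorem for population games on dynamic community networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter, we revisit the main theorem of Govaert, Zino and Tegling on the replicator equation with migration between communities. It asserts that if the population state converges, then its limit is a restricted Nash equilibrium and is also the limiting action distribution in every community whose density stays away from zero. As stated, both assertions can fail, because an empty or emptying community may disconnect the network. We give a short, self-contained proof of a corrected statement, for continuous positive rewards and locally integrable migration rates, by applying one convexity inequality twice. The Nash assertion holds when the communities that are ever occupied form a strongly connected network. The balance assertion holds if, in addition, all communities that do not die out can reach a common one through communities of density bounded away from zero. For convergent densities, this graph condition cannot be weakened.

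## I. Introduction

For the replicator equation in a well-mixed population, the limit of a convergent interior trajectory is a Nash equilibrium [1]. Como, Fagnani and Zino [2] studied populations divided into communities of fixed positive size. On a strongly connected network with positive rewards, they showed that the rest points are exactly the restricted Nash equilibria at which all communities have the same action distribution.

Govaert, Zino and Tegling [3] let individuals migrate. Their main result [3, Theorem 1] claims that both properties hold asymptotically whenever the population state converges, even if the community densities keep oscillating. Their argument is the only earlier one that we know of. It imports the classification of rest points in [2, Theorem 1], which rests on the theory of irreducible stochastic matrices, and adds a further spectral argument. It also reasons at states whose population state already equals the limit, and its irreducibility step needs positive densities. This matters: the statement is false without further hypotheses.

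Here, we supply such hypotheses and prove both conclusions directly along the trajectory. The idea is that *migration cannot increase the population average of a convex function of the local action shares*. One convex function then yields the Nash property, and another yields the balance. No classification of rest points, spectral theory, invariance principle or consensus theorem is needed.

As in [3], the numbers of actions and communities are arbitrary, interactions may be asymmetric, and the densities need not converge. We take rewards to be continuous and migration rates to be locally integrable. The added connectivity hypotheses restrict nothing if all densities stay away from zero, or if all pairs of communities interact.

The convexity inequality is not new. It is the H-theorem for Markov processes [4], and Touri and Nedić [5, Theorem 2] use a discrete-time version for averaging dynamics. Our second Lyapunov function is a smoothed, density-weighted form of the max–min function of consensus theory, where reachability of a common node is the standard condition [6]. The preliminary positivity step adapts observations in [2]. Our contribution is the choice of the two convex functions, the estimates for them, and the corrected statement.

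Section II recalls the model and Section III contains the proofs. Section IV shows why the added hypotheses are needed, and Section V concludes.

*Notation:* The graph of a non-negative matrix $W$ has an edge $(h,k)$ when $W_{hk}>0$. Paths are directed and may have length zero. Limits and $o(1)$ terms refer to $t\to\infty$. Relations involving time derivatives hold almost everywhere.

## II. Model

### A. Population game

Let $\mathcal A$ be a finite set of actions and $\mathcal Y$ the simplex of probability vectors on $\mathcal A$. Action $i$ earns the reward $r_i(y)$ at the *population state* $y\in\mathcal Y$, whose support is $\mathcal S_y=\{i:y_i>0\}$. The state $y$ is a *restricted Nash equilibrium* if all actions in $\mathcal S_y$ earn the same reward. It is a *Nash equilibrium* if, in addition, no action earns more.

### B. Community network

Let $\mathcal H$ be a finite set of communities. The *system state* $x$ lists the fractions $x_{ih}\ge0$ of the population that play $i$ and live in $h$; these sum to one. The population state is $y_i=\sum_hx_{ih}$, and the *density* of $h$ is $\eta_h=\sum_ix_{ih}$. Interactions are weighted by a matrix $W$ indexed by $\mathcal H$.

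**Assumption 1.** The matrix $W$ is non-negative, its graph is strongly connected, and $W_{hh}>0$ for all $h$.

### C. Evolutionary dynamics

Selection changes $x_{ih}$ at the rate

$$
f_{ih}=\sum_{k\in\mathcal H}W_{hk}\sum_{j\in\mathcal A}\big(x_{jh}x_{ik}\,r_i(y)-x_{ih}x_{jk}\,r_j(y)\big).\tag{1}
$$

**Assumption 2.** The rewards are positive and continuous.

Continuity is left implicit in [3]. Without it, one could redefine the rewards at the limit of a trajectory without affecting the trajectory.

### D. Dynamic flow process

Individuals move from $h$ to $k$ at a rate $q_{hk}(t)\ge0$. In [3], this rate is $\lambda_{hk}\phi_{hk}$, where the environmental function $\phi$ may depend on the state or on an exogenous process. We use only that the rates are locally integrable in time along the solution. They may be discontinuous or unbounded. A *solution* is a locally absolutely continuous curve of system states, defined for $t\ge0$, with

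$$
\dot x_{ih}=\sum_k(q_{kh}x_{ik}-q_{hk}x_{ih})+f_{ih}.\tag{2}
$$

Since $\sum_if_{ih}=0$, the densities obey

$$
\dot\eta_h=\sum_k(q_{kh}\eta_k-q_{hk}\eta_h).\tag{3}
$$

An empty community transmits nothing, so Assumption 1 alone does not keep the population connected. The next assumption and definition are our additions to [3].

**Assumption 3.** The communities that have positive density at some time induce a strongly connected subgraph of the graph of $W$.

This follows from Assumption 1 if no community is empty forever, for instance if all initial densities are positive.

**Definition 1.** A community $h$ is *persistent* if $\liminf\eta_h(t)>0$, and *vanishing* if $\eta_h(t)\to0$. A solution is *rooted* if some persistent community $c$ can be reached from every non-vanishing community by a path whose nodes, except possibly the first, are persistent.

## III. Results

### A. Nash limits and state-density balance

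**Theorem 1.** *Consider a solution of (2) under Assumptions 1–3, and suppose that $y(t)\to y^*$.*

1. *The limit $y^*$ is a restricted Nash equilibrium. It is a Nash equilibrium if $y(0)$ has full support.*
2. *If the solution is rooted, then $x_{ih}(t)-y_i^*\eta_h(t)\to0$ for all $i$ and $h$. In particular, for every persistent community $h$,*

$$
\lim_{t\to\infty}\frac{x_{ih}(t)}{\eta_h(t)}=y_i^*\qquad\text{for all } i\in\mathcal A.\tag{4}
$$

*Whenever $\eta_h(t)=0$, we have $x_{ih}(t)=0$ for all $i$.*

*Proof.* The last assertion holds because $0\le x_{ih}\le\eta_h$.

We first reduce to positive states. Since $\dot y_i=\sum_hf_{ih}\le\mathrm{const}\cdot y_i$, an action that is absent initially is absent forever. Delete these actions and the communities that are always empty. All terms involving them vanish, including the flows into those communities, by (3). Next, (2) gives

$$
\dot x_{ih}\ge-\mu(t)x_{ih}+r_i(y)\,\eta_h\sum_kW_{hk}x_{ik}
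$$

with $\mu$ locally integrable. Thus positive entries stay positive, and all densities are positive after some time $T$. By the same inequality, if $x_{ik}>0$ on $(T,\infty)$ and $W_{hk}>0$, then $x_{ih}>0$ on $(T,\infty)$. By Assumption 3, all entries of $x(t)$ are therefore positive for $t>T$. We consider only such times.

**The convexity inequality.** For a set $B$ of actions, put

$$
v_h=\sum_{i\in B}x_{ih},\qquad p_h=\frac{v_h}{\eta_h},\qquad F_h=\sum_{i\in B}f_{ih}.
$$

Let $G$ be convex and continuously differentiable on an open interval containing all the $p_h(t)$. Then

$$
\frac{d}{dt}\sum_h\eta_hG(p_h)\le\sum_hG'(p_h)F_h.\tag{5}
$$

Indeed, (2) and (3) give $\eta_h\dot p_h=F_h+\sum_kq_{kh}\eta_k(p_k-p_h)$. Hence the right side of (5) minus the left side equals

$$
\sum_{h,k}q_{kh}\eta_k\big[G(p_k)-G(p_h)-G'(p_h)(p_k-p_h)\big]\ge0.
$$

The migration rates will not appear again.

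**Part 1.** Let $\rho$ be the largest reward at $y^*$ among the remaining actions, and let $B=\{i:r_i(y^*)<\rho\}$. We must show that $\sum_{i\in B}y_i^*=0$, and may assume $B\ne\emptyset$.

Choose $a>0$ and $\theta\in(0,1)$ such that, for large $t$, actions in $B$ earn at most $\theta a$ and the others earn at least $a$. Put $u_h=\eta_h-v_h$ and $s_h=v_h/u_h$. When (1) is summed over $i\in B$, the terms with $j\in B$ cancel, so

$$
F_h\le a\sum_kW_{hk}u_hu_k(\theta s_k-s_h).
$$

For an integer $m\ge1$, let $G(p)=\int_0^p\big(\tfrac{\xi}{1-\xi}\big)^{2m-1}d\xi$ and $V=\sum_h\eta_hG(p_h)\ge0$. By (5),

$$
\dot V\le a\sum_{h,k}W_{hk}\,u_hu_k\,s_h^{2m-1}(\theta s_k-s_h).
$$

Write $z_h=u_hs_h^m$, and note that $z_h\ge v_h^m$. A diagonal term of the sum equals $-(1-\theta)W_{hh}z_h^2$. An off-diagonal term can be positive only if $s_h<\theta s_k$, and it is then at most

$$
W_{hk}u_hu_k\,s_h^m(\theta s_k)^m=\theta^mW_{hk}z_hz_k.
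$$

Since every $W_{hh}$ is positive, the diagonal dominates for large $m$. For such an $m$ there is $\kappa>0$ with

$$
\dot V\le-\kappa\sum_hz_h^2\le-\kappa\sum_hv_h^{2m}.
$$

As $V\ge0$, the sum $\sum_hv_h=\sum_{i\in B}y_i$ cannot have a positive limit. This proves Part 1.

**Part 2.** Fix an action $i$ and now take $B=\{i\}$, so that $p_h=x_{ih}/\eta_h$. By Part 1, $x_{jk}(r_j(y)-\rho)\to0$ for all $j,k$. Hence (1) becomes

$$
F_h=\rho\sum_kW_{hk}\eta_h\eta_k(p_k-p_h)+o(1).\tag{6}
$$

For $\beta>0$, let $V_\pm=\sum_h\eta_he^{\pm\beta p_h}$ and $U=V_+V_-$. Since $\cosh\xi\ge|\xi|$,

$$
U=\sum_{h,k}\eta_h\eta_k\cosh\big(\beta(p_h-p_k)\big)\ge\beta\sum_{h,k}\eta_h\eta_k|p_h-p_k|\ge\beta\sum_h|x_{ih}-y_i\eta_h|.
$$

It therefore suffices to bound $\limsup U$ by a constant independent of $\beta$, and then let $\beta\to\infty$.

For either sign, $w_h=w_h^\pm=\eta_he^{\pm\beta p_h}/V_\pm$ is a probability vector. Using $-\xi\log\xi\le1$ and $\eta_h\le1$, we obtain

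$$
\pm\beta\,w_h\eta_k(p_k-p_h)=w_h\eta_k\log\frac{w_k\eta_h}{w_h\eta_k}\le1-w_h\eta_k\log\frac1{w_k}.
$$

Apply (5) with $G(p)=e^{\pm\beta p}$, divide by $V_\pm$, insert (6), and add the two inequalities. For fixed $\beta$ the error remains $o(1)$, because $e^{\pm\beta p_h}/V_\pm\le e^\beta$. Thus, beyond some time $T_\beta$,

$$
\frac{d}{dt}\log U\le C-\rho\sum_\pm\sum_{h,k}W_{hk}\,w_h^\pm\eta_k\log\frac1{w_k^\pm},\qquad C=1+2\rho\sum_{h,k}W_{hk}.\tag{7}
$$

Let $n=|\mathcal H|$, and fix $\varepsilon>0$ smaller than $\liminf\eta_h$ for every persistent $h$. Enlarge $T_\beta$ so that, beyond it, persistent communities have $\eta_h\ge\varepsilon$ and vanishing communities have $w_h^\pm\le e^\beta\eta_h<1/n$.

Consider a time $t>T_\beta$ at which (7) holds and $\frac{d}{dt}\log U>-1$. All summands in (7) are non-negative, so each is at most $(C+1)/\rho$. Hence, for a constant $M$ independent of $\beta$,

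$$
w_k^\pm\ge\exp\big(-M/w_h^\pm\big)\qquad\text{for every edge }(h,k)\text{ with }k\text{ persistent}.\tag{8}
$$

For each sign, some community has weight at least $1/n$, and that community is non-vanishing. Follow its path to $c$, applying (8) at most $n-1$ times. This gives $w_c^\pm\ge\delta$, where $\delta>0$ depends only on $M$ and $n$. Consequently,

$$
U=\frac{\eta_c^2}{w_c^+w_c^-}\le\delta^{-2}.
$$

In other words, beyond $T_\beta$ the function $\log U$ decreases at rate at least one while $U>\delta^{-2}$. So $U\le\delta^{-2}$ for all large $t$, as required. ∎

**Corollary 1.1.** *Under Assumptions 1–3, if a rooted solution satisfies $y(t)\to y^*$ and $\eta(t)\to\eta^*$, then $x(t)\to y^*\eta^{*\top}$.*

This is immediate from Part 2.

**Remark 1.** Under Assumptions 1–2, the conclusions of [3, Theorem 1] hold exactly as stated there in each of the following cases.

- *All communities are persistent.* Assumption 3 and rootedness then follow from Assumption 1.
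- *All entries of $W$ are positive*, as in every admissible network with two communities. Assumption 3 then holds, and any persistent community can serve as $c$. If there is none, (4) is vacuous.

### B. Evolutionary stability

The second theorem of [3] follows from Part 1, with no need for rootedness. Let $\mathcal A=\{1,2\}$ and $r(y)=Ay$, where $A$ has positive entries. A state $\hat y$ is *evolutionarily stable* if

$$
(\hat y-y)\cdot Ay>0\tag{9}
$$

for all $y\ne\hat y$ in some relatively open ball $N\subseteq\mathcal Y$ centered at $\hat y$.

**Theorem 2.** *For such a game, let $W=W^\top$ satisfy Assumption 1, and consider the solutions that satisfy Assumption 3. Every evolutionarily stable state $\hat y$ is locally asymptotically stable for the population state. If $\hat y$ is interior, then $y(t)\to\hat y$ whenever $y(0)$ is interior.*

*Proof.* By symmetry, $\dot y_1=\gamma\,(r_1(y)-r_2(y))$ with $\gamma=\sum_{h,k}W_{hk}x_{1h}x_{2k}\ge0$. Hence

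$$
\frac{d}{dt}(y_1-\hat y_1)^2=-2\gamma\,(\hat y-y)\cdot Ay\le0\qquad\text{on }N.
$$

This proves stability. As $\mathcal Y$ is a segment, it also shows that $y(t)$ converges to some $y^*\in N$ whenever $y(0)\in N$. If $y(0)$ is also interior, then $y^*$ is a Nash equilibrium by Theorem 1. Thus $(\hat y-y^*)\cdot Ay^*\le0$, and (9) forces $y^*=\hat y$.

For the local claim, shrink $N$ until all its points other than $\hat y$ are interior. For the global claim, the affine function $r_1-r_2$ changes sign at the interior point $\hat y$, so we may take $N=\mathcal Y$. ∎

## IV. Case Studies

The two counterexamples below have two actions and three communities on a path: $W_{hk}=1$ if $|h-k|\le1$, and $W_{13}=W_{31}=0$. Both satisfy all hypotheses of [3, Theorem 1].

### A. An empty connecting community

Take $r_1\equiv1$, $r_2\equiv2$ and no migration. For $0<\alpha<1$, the state whose only nonzero entries are $x_{11}=\alpha$ and $x_{23}=1-\alpha$ is a rest point of (2). Its population state $(\alpha,1-\alpha)$ is not a restricted Nash equilibrium. Moreover, these population states accumulate at the evolutionarily stable state $(0,1)$. Assumption 3 therefore cannot be dropped from either theorem.

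### B. A draining connecting community

The balance can fail even if all entries of $x(t)$ are positive at all times. Take $r_1\equiv r_2\equiv1$ and $q_{21}=q_{23}=1/2$, with all other rates zero. Set

$$
\eta_2=\tfrac13e^{-t},\qquad\eta_1=\eta_3=\tfrac12(1-\eta_2),\qquad(x_{11},x_{12},x_{13})=\tfrac12(\eta_1,\eta_2,\eta_3)+(d,0,-d).
$$

Then $(f_{11},f_{12},f_{13})=(-\eta_2d,\,0,\,\eta_2d)$, and (2) reduces to $\dot d=-\eta_2d$. With $d(0)=1/12$ we obtain a positive solution with $y\equiv(\frac12,\frac12)$ and $\eta_1\to\frac12$. However,

$$
\frac{x_{11}}{\eta_1}\to\frac12+\frac{e^{-1/3}}6\ne y_1^*.
$$

The same obstruction appears on every network. In the following sense, rootedness is the exact graph condition when the densities converge.

**Proposition 1.** *Let $W$ satisfy Assumption 1, and let $P\subseteq\mathcal H$ be non-empty. The following are equivalent.*

1. *The subgraph induced on $P$ has a node reachable from all its nodes.*
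2. *The balance (4) holds on $P$ for every game satisfying Assumption 2, all migration rates, and every solution with positive initial densities for which $y(t)$ converges and $\eta(t)$ converges to a vector with support $P$.*

*Proof.* Theorem 1 shows that the first statement implies the second.

Suppose that the first fails. Then $P\ne\mathcal H$, and the induced subgraph has two distinct strongly connected components $P_1,P_2$ with no outgoing edges in that subgraph. Take two actions with reward $1$. Give the communities outside $P$ positive initial densities of total $\sigma\le1/2$, and divide the rest equally among those in $P$. Let each community outside $P$ drain at unit rate into one fixed community of $P$, with no other migration.

Then $|\eta_h(t)-\eta_h^*|\le\sigma e^{-t}$ for a vector $\eta^*$ with support $P$, and $\eta_h\ge1/(2|P|)$ on $P$. For $h\in P$, the shares $p_h=x_{1h}/\eta_h$ therefore satisfy

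$$
\dot p_h=\sum_{k\in P}W_{hk}\eta_k^*(p_k-p_h)+g_h(t),\qquad|g_h(t)|\le K\sigma e^{-t},
$$

with $K$ independent of $\sigma$. Write this as $\dot p=Qp+g$. The matrix $Q$ generates a finite continuous-time Markov chain, so $e^{tQ}$ is stochastic and has a limit. By variation of constants, $p(t)$ converges and stays within $K\sigma$ of $e^{tQ}p(0)$ in each coordinate. In particular, $y(t)$ converges.

Choose the initial shares to be $1/4$ on $P_1$ and $3/4$ elsewhere. The vector $e^{tQ}p(0)$ keeps these values on $P_1$ and $P_2$. For $K\sigma<1/4$, the limiting shares on $P_1$ and $P_2$ differ, so (4) fails. ∎

## V. Conclusion

One convexity inequality removes migration from the analysis and yields both conclusions of [3, Theorem 1]: the Nash property under Assumptions 1–3, and the balance when the solution is also rooted. Neither added connectivity hypothesis can be omitted. When some communities are neither persistent nor vanishing, we have shown only that rootedness is sufficient. Finding an exact condition in that case is a natural next question.
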